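# Optimal Limits on Formal Robustness Guarantees for Kernel Methods and Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein and Andriushchenko certify a classifier through its local cross-Lipschitz constant. We determine how far any efficient method can improve on this guarantee, for Gaussian kernel methods and for softplus networks of any fixed depth. Suppose the normalized margin is at least $\mu$ on the unit ball around an input. The cross-Lipschitz guarantee then has worst-case order $\mu^{1/2}$, even if it is evaluated exactly. We give a polynomial-time certificate with radius $\mu^{1/4}/64$, independently of dimension and model size, and show that gaining a further factor $(\log\frac1\mu)^\varepsilon$ is NP-hard. If the margin is known only at the input, or only inside the box $[0,1]^d$, the optimal exponent is $1/2$ and first-order bounds attain it. If both restrictions apply, the global Lipschitz bound is optimal. The main tool is a dimension-free inequality for cubic forms.

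## 1 Introduction

The discovery of adversarial examples [18] created a demand for proofs that a decision cannot change near a given input. Hein and Andriushchenko [8] gave such a guarantee by dividing the margin by a local Lipschitz constant. They evaluated it for Gaussian kernels and one hidden layer networks, and left sharper kernel bounds and tight bounds for deep networks open. Later certificates for smooth networks bound the curvature [16] or the Lipschitz constant of the Hessian [4]. Related bounds exist for Gaussian processes [15, 17], but a recent study of kernel machines still resorts to attacks because certification is difficult [20]. The hardness results of [10, 19] concern ReLU networks and do not say what can be certified for a smooth model with a given margin.

Taylor expansion suggests a sequence of improvements. A remainder of order $r^2$ uses up a margin $\mu$ at radius $\mu^{1/2}$, and a remainder of order $r^3$ does so at radius $\mu^{1/3}$. The next step requires minimizing a cubic polynomial over a ball, which is NP-hard [14]. The approximations in [2, 9] lose a power of the dimension. Local minimality of a cubic can be decided efficiently [1], and cubic models become sums of squares under sufficiently strong quartic regularization [21], but neither result gives a radius in terms of the margin alone.

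In this paper we show that the third-order step can be taken with no loss in the dimension, and that it is the last possible step unless P = NP. The reason is that the Taylor remainders of our models are dominated by quartic forms of bounded Frobenius norm. We prove that robustness of the classifier then forces a semidefinite relaxation of the cubic term to be small. The matching lower bounds adapt the classical hardness of copositivity and quartic nonnegativity [12, 13], which also underlies the hardness of fourth-order local minima [2].

## 2 Robustness Guarantees in Terms of the Margin

Let $f$ predict class $c$ at $x\in\mathbb R^d$. Each competing class $j$ can be handled separately, so the task is to prove that $g=f_c-f_j$ stays positive near $x$.

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. A homogeneous form is identified with its symmetric tensor, as in $H(h)=h^\top Hh$ and $T(h)=\langle T,h^{\otimes3}\rangle$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. We consider two model classes.

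* **Kernel methods.** Here $g(y)=\sum_i\beta_i e^{-|y-x_i|^2/2}$, and $\|g\|$ is the norm in the reproducing kernel Hilbert space.
* **Neural networks with $\ell$ hidden layers.** Here $g(y)=b+\langle\beta,y^{(\ell)}\rangle$, where $y^{(0)}=y$, $y^{(i)}=\sigma(W_iy^{(i-1)}+b_i)$ and $\sigma(t)=\log(1+e^t)$. We require $\|W_1\|_F\prod_{i\ge2}\max\{1,\|W_i\|_{op}\}\le1$ and set $\|g\|=\ell^3|\beta|$.

The choice of bandwidth and the condition on the weights only fix the unit of length. We scale the output so that $\|g\|\le1$ and call $g(y)$ the *margin* at $y$.

Let $\mathcal C$ be $\mathbb R^d$ or $[0,1]^d$. A *certifier* receives $g$, $x\in\mathcal C$ and $r>0$, all with rational data. It answers "certified" or "unknown", and may answer "certified" only if $g>0$ on $B(x,r)\cap\mathcal C$. We measure its strength on two families of robust instances.

* **Margin at the point:** $g(x)\ge\mu$, and $g>0$ on $B(x,1)\cap\mathcal C$.
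* **Margin on the ball:** $g\ge\mu$ on $B(x,1)\cap\mathcal C$.

A certifier *reaches* radius $\rho(\mu)$ on a family if, for all sufficiently small $\mu$, it certifies every instance of the family with $r\le\rho(\mu)$.

**Theorem 2.1.** *Consider kernel methods, or networks with a fixed number $\ell\ge1$ of hidden layers. Define $\rho^*(\mu)$ by the following table.*

| | margin at the point | margin on the ball |
|---|---|---|
| $\mathcal C=\mathbb R^d$ | $\mu^{1/2}$ | $\mu^{1/4}$ |
| $\mathcal C=[0,1]^d$ | $\mu$ | $\mu^{1/2}$ |

*In all four cases a polynomial-time certifier reaches $\rho^*/64$. Unless P = NP, there is a constant $C$ such that for every $\varepsilon>0$:*

1. *In the first column, no polynomial-time certifier reaches $C\rho^*$.*
2. *In the second column, no polynomial-time certifier reaches $(\log\frac1\mu)^\varepsilon\rho^*$. Even with time polynomial in the input size and $1/\mu$, no certifier reaches $\mu^{-\varepsilon}\rho^*$.*

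Three of the certifiers are given in Section 2.1 and the fourth in Section 3. The lower bounds are proved in Section 4.

The certifiers use only the following property, which we verify for both model classes in Sections 2.2 and 2.3. Call $g$ *regular* if $|\nabla g|\le1$ and $\|\nabla^2g\|_{op}\le2$ everywhere, and there is a weight $\omega:\mathbb R^d\to[1,\infty)$ such that every $z$ admits an expansion

$$\big|\omega(h)g(z+h)-g(z)-\langle v,h\rangle-H(h)-T(h)\big|\le Q(h)\qquad(|h|\le1).\tag{1}$$

Here $H,T,Q$ are forms of degree $2,3,4$ with $\|H\|_{op},\|T\|_F,\|Q\|_F\le1$. In particular $0\le Q(h)\le|h|^4$. The usual remainder bound $|h|^4$ does not qualify as $Q$, because its Frobenius norm is of order $d$.

In both classes $v,H,T$ are Taylor coefficients, computable to any number of bits in polynomial time. The form $Q$ appears only in the analysis.

### 2.1 Reach of the First-Order Guarantees

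Theorem 2.1 of [8] certifies every radius smaller than

$$\alpha=\sup_{R>0}\min\Big\{R,\ \frac{g(x)}{\max_{y\in B(x,R)}|\nabla g(y)|}\Big\}.\tag{2}$$

**Proposition 2.1.** *Let $g$ be regular and $0<\mu\le1$.*

*(a) If $g(x)\ge\mu$, the global Lipschitz bound certifies every $r<\mu$.*

*(b) If in addition $g>0$ on $B(x,1)$, then $\alpha\ge\sqrt\mu/3$, even with the denominator in (2) replaced by its upper bound $|\nabla g(x)|+2R$.*

*(c) Consider the test whether $g(x)+\langle\nabla g(x),h\rangle>r^2$ for all $h$ with $x+h\in B(x,r)\cap\mathcal C$. It is a valid certificate, and it succeeds if $g\ge\mu$ on $B(x,1)\cap\mathcal C$ and $r\le\sqrt\mu/2$.*

*Proof.* Part (a) is immediate. For (b), put $m=g(x)$. We use Glaeser's inequality [6] in the form $|\nabla g(x)|\le2\sqrt m$. It is trivial for $m>1$. For $m\le1$, a step of length $\sqrt m$ against the gradient gives $0\le2m-\sqrt m\,|\nabla g(x)|$. Now take $R=\sqrt m/3$. For (c), the linearization differs from $g$ by at most $r^2$ on $B(x,r)$, and $\mu-r^2\ge3r^2$. ∎

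The test in (c) is the box-constrained problem that [8, Proposition 4.1] solves in time $O(d\log d)$ to generate adversarial samples. By Theorem 2.1, that attack thus yields a certificate with the optimal exponent on the box.

### 2.2 Evaluation of the Remainder for Kernel Methods

**Proposition 2.2.** *A kernel model with $\|g\|\le1$ is regular, with $\omega(h)=e^{|h|^2/2}$.*

*Proof.* Put $z_i=x_i-z$, $a_i=\beta_ie^{-|z_i|^2/2}$ and $D_k=\sum_ia_iz_i^{\otimes k}$. Then

$$\omega(h)g(z+h)=\sum_{k\ge0}\frac{D_k(h)}{k!},\qquad\sum_{k\ge0}\frac{\|D_k\|_F^2}{k!}=\sum_{i,j}a_ia_je^{\langle z_i,z_j\rangle}=\|g\|^2\le1.$$

This gives the required bounds on $v=\nabla g(z)=D_1$, $\nabla^2g(z)=D_2-D_0I$, $H=D_2/2$ and $T=D_3/6$.

Let $E(h)=\sum_{k\ge4}D_k(h)/k!$ and let $\nu$ be a probability measure on $B(0,1)$. By Cauchy–Schwarz,

$$\Big(\int|E|\,d\nu\Big)^2\le\sum_{k\ge4}\frac1{k!}\Big\|\int\operatorname{sign}(E(h))\,h^{\otimes k}d\nu\Big\|_F^2\le\sum_{k\ge4}\frac1{k!}\iint|\langle h,h'\rangle|^k\,d\nu\,d\nu.$$

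The right side is at most $\iint\langle h,h'\rangle^4d\nu\,d\nu=\|\int h^{\otimes4}d\nu\|_F^2$. Hence

$$\max_\nu\ \min_{\|Q\|_F\le1}\int(|E|-Q)\,d\nu\le0.$$

Both sets are convex and compact (the measures in the weak topology), and the integral is continuous and affine in each argument. By the minimax theorem a single $Q$ works for all $\nu$. Taking point masses gives (1). ∎

### 2.3 Evaluation of the Remainder for Neural Networks

**Proposition 2.3.** *A network with $\|g\|\le1$ is regular, with $\omega=1$.*

*Proof.* Fix $z,h$ and let $s_i=|W_1h|\prod_{j=2}^i\max\{1,\|W_j\|_{op}\}$. We claim that the Taylor coefficients of orders $1$ to $4$ of $t\mapsto y^{(i)}(z+th)$ are bounded in norm by those of $s_it/(1-is_it)$.

By induction, the input of the activation in layer $i$ has the majorant $u=s_it/(1-(i-1)s_it)$. We have $|\sigma^{(k)}|\le1$ for $1\le k\le4$, and the Euclidean norm is submultiplicative under coordinatewise products. So the output has the majorant $u/(1-u)=s_it/(1-is_it)$, as claimed.

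Write $s_\ell=|Vh|$, where $V$ is a multiple of $W_1$ with $\|V\|_F\le1$. For $1\le k\le4$ and every $z$, the $k$-th Taylor coefficient of $g(z+th)$ is at most $|\beta|\ell^{k-1}|Vh|^k\le|Vh|^k$ in absolute value. This bounds $\nabla g$, $\nabla^2g$ and $H$. Taylor's theorem gives (1) with $Q(h)=|Vh|^4$, and $\|Q\|_F\le\|V^\top V\|_F^2\le1$.

Finally $|T(h)|\le|Vh|^3$. By Banach's theorem [3], a symmetric trilinear form on a Euclidean space attains its norm on the diagonal. Applying it to the inner product $V^\top V+\epsilon I$ and letting $\epsilon\to0$ gives $|T_{ijk}|\le|Ve_i||Ve_j||Ve_k|$. Thus $\|T\|_F\le\|V\|_F^3\le1$. ∎

## 3 The Third-Order Robustness Guarantee

For a nonnegative function, the third derivative is controlled by the value, the Hessian and the fourth derivative. This fact and the associated length scale $g^{1/4}$ go back to Fefferman and Phong [5]. A certifier cannot assume nonnegativity, so it has to verify such a bound itself. We use

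$$\|T\|_\flat=\min\big\{\|L\|_{op}\ :\ L\in\mathbb R^{d\times d^2},\ \langle w,L(w\otimes w)\rangle=T(w)\text{ for all }w\big\}.$$

This is a semidefinite program of polynomial size, and $|T(w)|\le\|T\|_\flat|w|^3$.

### 3.1 A Dimension-Free Bound for Cubic Forms

**Lemma 3.1.** *Let $T$ be a cubic form, $Q$ a quartic form and $a,b\ge0$. If*

$$T(w)\le a|w|^2+b|w|^3+Q(w)\qquad\text{for all }w\in\mathbb R^d,\tag{3}$$

*then $\|T\|_\flat^2\le600\,a\|Q\|_F+56\,b\|T\|_F$.*

We test (3) on random vectors built from a dual solution. Contracting a tensor with random vectors is a standard rounding device [9, 11]. The additional idea is to integrate over a family of rescalings, which removes the dependence on $d$.

*Proof.* Let $\kappa=\|T\|_\flat>0$. The norm $\|\cdot\|_\flat$ is the quotient of the spectral norm under symmetrization, so its dual is the nuclear norm restricted to symmetric tensors. Hence there is a symmetric $S$ with $\langle T,S\rangle=\kappa$ which has nuclear norm $1$ as a $d\times d^2$ matrix. After an orthogonal change of coordinates,

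$$\sum_{j,k}S_{ijk}S_{i'jk}=s_i^2\delta_{ii'},\qquad s_i\ge0,\qquad\sum_is_i=1.$$

If $s_i=0$, every entry of $S$ involving $i$ vanishes, and we work in the span of the other coordinates. Put $\theta_{ijk}=1/s_i+1/s_j+1/s_k$. By symmetry of $S$,

$$\sum_{i,j,k}S_{ijk}^2\theta_{ijk}=3.\tag{4}$$

*The random vector.* Let $\xi,\eta$ be independent standard Gaussian vectors and define

$$\zeta_i=\xi_i+\eta_i+\frac1{s_i}\sum_{j,k}S_{ijk}\xi_j\eta_k.$$

Then $\mathbb E\zeta_i^2=3$. By parity, a third moment receives contributions only from products with one summand of each of the three types. This gives

$$\mathbb E\,\zeta_i\zeta_j\zeta_k=2S_{ijk}\theta_{ijk}.\tag{5}$$

For fixed $u$ we have $\langle u,\zeta\rangle=\langle u,\xi\rangle+\langle u,\eta\rangle+\xi^\top M\eta$ with $\|M\|_F=|u|$. Moreover $\mathbb E(\xi^\top M\eta)^4=3\mathbb E|M\eta|^4\le9|u|^4$. Minkowski's inequality yields

$$\mathbb E\langle u,\zeta\rangle^4\le(2\cdot3^{1/4}+\sqrt3)^4|u|^4\le400|u|^4.\tag{6}$$

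Thus $\mathbb E\zeta_i^2\zeta_j^2\le400$, and $\mathbb E|D\zeta|^4\le400(\operatorname{tr}D^2)^2$ for every diagonal matrix $D$.

*The rescalings.* For $p>0$ let $D_p=\operatorname{diag}(e^{-p/s_i})$, $w_p=D_p\zeta$ and $\tau(p)=\operatorname{tr}D_p^2$. From $\sum_is_i=1$ and $e^{-u}\le1/(eu)$ we get

$$\int_0^\infty\tau(p)\,dp=\frac12,\qquad\tau(p)\le\frac1{5p}.\tag{7}$$

Let $\zeta'$ be an independent copy of $\zeta$. By (6),

$$\|\mathbb Ew_p^{\otimes4}\|_F^2=\mathbb E\langle\zeta,D_p^2\zeta'\rangle^4\le400\,\mathbb E|D_p^2\zeta'|^4\le400^2\tau(2p)^2.$$

Using Cauchy–Schwarz for the third absolute moment, we obtain

$$\mathbb E|w_p|^2=3\tau(p),\qquad\mathbb E|w_p|^3\le35\,\tau(p)^{3/2},\qquad\mathbb EQ(w_p)\le400\|Q\|_F\,\tau(2p).\tag{8}$$

*Integration.* Set $p_0=\kappa^2/(12\|T\|_F^2)$. By (5), Cauchy–Schwarz, the inequality $(1-e^{-u})^2\le u$ and (4),

$$\int_{p_0}^\infty\mathbb ET(w_p)\,dp=2\sum_{i,j,k}T_{ijk}S_{ijk}e^{-p_0\theta_{ijk}}\ge2\kappa-2\|T\|_F\sqrt{3p_0}=\kappa.$$

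Apply (3) to $tw_p$ with $t>0$, take expectations and integrate over $p\ge p_0$. In this range $\sqrt{\tau(p)}\le1.6\|T\|_F/\kappa$. Dividing by $t^3$ and using (7) and (8) gives

$$\kappa\le\frac{3a}{2t}+\frac{28\,b\|T\|_F}\kappa+100\,t\|Q\|_F.$$

Taking the infimum over $t$ and multiplying by $\kappa$,

$$\kappa^2\le\kappa\sqrt{600a\|Q\|_F}+28b\|T\|_F\le\tfrac12\kappa^2+300a\|Q\|_F+28b\|T\|_F.\qquad∎$$

### 3.2 Computation of the Guarantee

The algorithm searches for an adversarial sample in $B(x,r)$. At each iterate it verifies that a convex quadratic describes $g$ on the whole ball up to a controlled error. If that quadratic admits no substantial descent, no adversarial sample exists.

> **Algorithm 1** (input $g$, $x$ and $0<r\le1/64$)
>
> 0. If $g(x)>r$, return "certified". Otherwise set $z=x$.
> 1. Let $m=g(z)$ and take $v,H,T$ from (1). Put $\lambda_0=m/(64r^2)$ and $A=H+\lambda_0I$. Return "unknown" unless $m\ge256r^4$ and $A\succeq\frac12\lambda_0I$.
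> 2. For each $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ with $\lambda\le2(1+\lambda_0)$, let $T_\lambda(w)=T((A+\lambda I)^{-1/2}w)$. Put $K=\max_\lambda\lambda\|T_\lambda\|_\flat$. Return "unknown" unless $(1152K^2+256)r^4\le m$.
> 3. Let $h^*$ minimize $\langle v,h\rangle+\frac12A(h)$ subject to $z+h\in B(x,r)$. If the minimum is at least $-\frac34m$, return "certified". Otherwise replace $z$ by $z+h^*/3$ and go to step 1.

**Theorem 3.1.** *For every regular $g$, Algorithm 1 stops after $O(\log\frac1r)$ iterations and certifies only if $g>0$ on $B(x,r)$. It does certify if, for some $0<R\le1$ and $\mu>0$,*

$$g>0\ \text{ on }B(x,R),\qquad g\ge\mu\ \text{ on }B(x,r),\qquad r\le\tfrac1{64}\min\{R,(\mu R)^{1/4}\}.$$

*Proof. Validity and termination.* All iterates lie in $B(x,r)$ by convexity. Suppose steps 1 and 2 are passed, and let $0<|h|\le2r$. The number $s=A(h)/|h|^2$ lies in $[\lambda_0/2,1+\lambda_0]$, so some $\lambda$ in step 2 satisfies $s\le\lambda\le2s$. For this $\lambda$,

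$$|T(h)|\le\frac K\lambda(s+\lambda)^{3/2}|h|^3\le3K\sqrt{A(h)}\,|h|^2\le\tfrac12A(h)+\tfrac92K^2|h|^4.$$

We have $\lambda_0|h|^2\le m/16$, and $(\frac92K^2+1)|h|^4\le m/16$ by step 2. So (1) gives

$$\big|\omega(h)g(z+h)-m-\langle v,h\rangle-A(h)\big|\le\tfrac12A(h)+\tfrac m8.\tag{9}$$

If step 3 certifies, then (9) shows $\omega(h)g(z+h)\ge m/8>0$ whenever $z+h\in B(x,r)$. Otherwise (9) gives

$$\omega(h^*/3)\,g(z+h^*/3)\le\tfrac98m+\tfrac13\big(\langle v,h^*\rangle+\tfrac12A(h^*)\big)\le\tfrac78m.$$

Since $\omega\ge1$, the next value of $m$ is at most $\frac78m$. Initially $m\le r$, and the algorithm stops once $m<256r^4$. Step 0 is valid because $g$ is 1-Lipschitz.

*Success.* It suffices to show that steps 1 and 2 are always passed. The hypotheses give $m\ge64^4r^4/R$. Put $t=16r$, so that $t\le R/2$, $\lambda_0t^2=4m$ and $t^4\le m/256$.

The function $g$ is positive on $B(z,R/2)$. Applying (1) at $h$ and $-h$ yields

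$$|\langle v,h\rangle+T(h)|\le m+H(h)+Q(h)\qquad(|h|\le R/2).\tag{10}$$

For $|h|=t$ this implies $H(h)\ge-m-t^4\ge-0.3\lambda_0t^2$. Hence $A\succeq0.7\lambda_0I$ and step 1 is passed.

The function $O(h)=\langle v,h\rangle+T(h)$ satisfies $O(h)-2O(h/2)=\frac34T(h)$. For $t\le|h|\le R/2$, two applications of (10) therefore give

$$|T(h)|\le4m+2H(h)+\tfrac32Q(h)\le2A(h)-\lambda_0|h|^2+\tfrac32Q(h).$$

At $|h|=t$ the right side is at most $2A(h)$. By homogeneity, $|T(h)|\le2A(h)$ for all $|h|\le t$. For $|h|>R/2$ we rescale from the sphere of radius $R/2$ and use $Q\ge0$. Altogether

$$|T(h)|\le2A(h)+\tfrac4R|h|\,A(h)+2Q(h)\qquad\text{for all }h\in\mathbb R^d.$$

Substitute $h=(A+\lambda I)^{-1/2}w$. Then $A(h)\le|w|^2$ and $|h|\le\lambda^{-1/2}|w|$. Also $\|T_\lambda\|_F\le\lambda^{-3/2}$, and $2Q$ becomes a form of Frobenius norm at most $2\lambda^{-2}$. Lemma 3.1 with $a=2$ and $b=4/(R\sqrt\lambda)$ gives

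$$\lambda^2\|T_\lambda\|_\flat^2\le2400+224/R\le2624/R.$$

Consequently $(1152K^2+256)r^4\le64^4r^4/(5R)\le m/5$, and step 2 is passed. ∎

Each iteration solves $O(\log\frac1r)$ convex programs of polynomial size, and finite precision suffices:

* We accept the inequalities in steps 0–2 only when rational enclosures verify them. Under the hypotheses of the theorem, those in steps 1 and 2 hold with a constant factor to spare.
* An error of $m/100$ in step 3, and rounding $z$ by $r^4$ inside the ball, only change the constants $\frac18,\frac78$ to $\frac1{10},\frac9{10}$.

As $\lambda_0\ge4r^2$, polynomially many bits are enough, and the ellipsoid method [7] gives polynomial running time. The tests of Proposition 2.1 have similar slack. Taking $R=1$ completes the positive part of Theorem 2.1.

## 4 Lower Bounds with and without Box Constraints

We treat both model classes together. Let $\phi=\exp$ for kernels and $\phi=\sigma$ for networks, with $\omega$ as in Sections 2.2 and 2.3. A *ridge sum* is a function

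$$F(y)=b+\sum_ic_i\,\phi(\langle u_i,y\rangle)\qquad\text{with}\quad\sum_i|u_i|^2\le1.$$

Its *weight* is $W=|b|+\sum_i|c_i|$. Constants in this section may depend on $\ell$.

**Lemma 4.1.** *(a) If $F$ is a ridge sum of weight $W$, then $F/\omega$ belongs to the model class and $\|F/\omega\|\le C_0W$ for an integer constant $C_0$.*

*(b) For $k\in\{1,2,4\}$ there is a rational linear combination $\phi_k(t)$ of $\phi(0),\phi(\pm t),\phi(\pm2t)$ with $\phi_k(t)=t^k+O(|t|^{k+2})$ on $[-1,1]$. For $k\le2$ it does not use $\phi(\pm2t)$, has weight at most $16$, and satisfies $\phi_k(t)\ge t^k/2$ on $[0,1]$. Moreover $\phi_2$ is even.*

*Proof.* (a) For kernels, $e^{\langle u,y\rangle}/\omega(y)=e^{|u|^2/2}e^{-|y-u|^2/2}$. For networks the case $\ell=1$ is immediate. For $\ell\ge2$, give the second layer two units with inputs $\pm(F-b)/(2W)$. Since $\sigma(t)-\sigma(-t)=t$, each further layer can turn inputs $\pm t$ into $\pm t/2$ with a matrix of spectral norm $1$. Output weights $\pm2^{\ell-1}W$ and bias $b$ recover $F$.

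(b) For kernels take
$$\phi_1=\sinh t,\qquad\phi_2=2\cosh t-2,\qquad\phi_4=\phi_2(2t)-4\phi_2(t).$$
For networks take $\phi_1=\sigma(t)-\sigma(-t)=t$ and
$$\phi_2=4(\sigma(t)+\sigma(-t)-2\sigma(0))=8\log\cosh\tfrac t2,\qquad\phi_4=8\phi_2(t)-2\phi_2(2t).$$
The expansions $\phi_2=t^2+t^4/12+O(t^6)$ and $\phi_2=t^2-t^4/24+O(t^6)$, respectively, give the claim for $\phi_4$. In both cases $\phi_2''\ge1$ on $[0,1]$. ∎

We first show that no sharper evaluation of the local cross-Lipschitz constant can match Theorem 3.1.

**Proposition 4.1.** *In both classes, for every small $\mu$, there is a model on $\mathbb R$ with $\|g\|\le1$ and $g\ge\mu$ on $[-1,1]$ for which (2) gives $\alpha=O(\sqrt\mu)$ at $x=0$.*

*Proof.* For $0<s\le1$ let $g(y)=c\,(s^2/32+\phi_2(y/2))/\omega(y)$ with $c=1/(17C_0)$. On $[-1,1]$ we have $\omega\le2$, so $g\ge\mu:=cs^2/64$. Also $g(s)\ge cs^2/16=2g(0)$. For every $R\ge s$ the denominator in (2) is thus at least $g(0)/s$. Hence $\alpha\le s$. ∎

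The next proposition supplies the hard instances. The case $k=4$ is unconstrained and the case $k=2$ uses the box.

**Proposition 4.2.** *Let $\Gamma$ be a graph on $d$ vertices, $2\le n\le d$, and $s\in(0,\frac12]$ rational. Let $(k,\mathcal C)$ be $(4,\mathbb R^{1+d})$ or $(2,[0,1]^{1+d})$. In polynomial time one can construct a model $g$ with $\|g\|\le1$ such that, for a constant $c>0$ and an integer $N=O(d^{12})$:*

*(i) If $\Gamma$ has no independent set of size $n$, then $g\ge cs^k/N$ on $B(0,2)\cap\mathcal C$ and $g(s,0,\dots,0)\ge cs^{k/2}$.*

*(ii) If $\Gamma$ has one, then $g$ is negative at a point of $B(0,s)\cap\mathcal C$.*

*Proof.* Let $A_\Gamma$ be the adjacency matrix and $M=(2n-1)(I+A_\Gamma)-2\cdot\mathbf1\mathbf1^\top$. The Motzkin–Straus theorem [12] states that the minimum of $u^\top(I+A_\Gamma)u$ over the probability simplex is the reciprocal of the independence number. In case (i) it gives $u^\top Mu\ge(\sum_iu_i)^2/(n-1)$ for all $u\ge0$. In case (ii) the indicator $u$ of an independent set of size $n$ has $u^\top Mu=-n$.

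Define
$$q_2(y)=\sum_{i,j}M_{ij}y_iy_j,\qquad q_4(y)=\sum_{i,j}M_{ij}y_i^2y_j^2.$$
Call $y\in\mathbb R^d$ *admissible* if $|y|\le2$ and, when $k=2$, also $y\ge0$. In case (i), $q_k(y)\ge|y|^k/d$ for all admissible $y$. In case (ii), the unit vector $\bar u=u/\sqrt n\ge0$ has $q_k(\bar u)\le-1/d$.

The identities
$$4ab=(a+b)^2-(a-b)^2,\qquad12a^2b^2=(a+b)^4+(a-b)^4-2a^4-2b^4$$
give $q_k(y)=\sum_lc_l\langle a_l,y\rangle^k$ with at most $4d^2$ terms, $|c_l|\le d$ and $|a_l|\le2$. Put
$$F(y)=\sum_lc_l\,\eta^{-k}\phi_k(\eta\langle a_l,y\rangle),\qquad\eta=\eta_0/d^2.$$
For $|y|\le2$, Lemma 4.1(b) gives $|F(y)-q_k(y)|=O(d^3\eta^2|y|^k)$. Choose the rational constant $\eta_0$ so small that this error is at most $|y|^k/(2d)$ and the directions $u_i$ in $F$ satisfy $\sum_i|u_i|^2\le\frac12$.

The weight of $F$ is at most an integer $N_0=O(d^{11})$. Let $P=F/N_0$ and $N=2dN_0$. In case (i), $P\ge0$ at all admissible points. In case (ii), $P(s\bar u)\le-s^k/N$. With $\delta=s^k/(2N)$, set

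$$\tilde g(y_0,y)=\frac{\delta+\phi_{k/2}(y_0/2)+P(y)}{\omega(y_0,y)}.$$

The numerator is a ridge sum of weight at most $18$, and $1\le\omega\le8$ on $B(0,2)$. In case (i), $\tilde g\ge\delta/8$ on $B(0,2)\cap\mathcal C$ and $\tilde g(s,0)\ge s^{k/2}/64$. In case (ii), $\tilde g(0,s\bar u)\le-\delta/8$.

The network has rational weights. For kernels, round the coefficients to rationals with total error at most $\delta/128$. This changes all values and the norm by at most $\delta/128$, so the three bounds lose at most a factor $2$. Now take $g=\tilde g/(19C_0)$. ∎

*Proof of the lower bounds in Theorem 2.1.* Run the certifier on the model of Proposition 4.2 with $r=2s$. Use $x=(s,0,\dots,0)$ for the first column and $x=0$ for the second. In both cases $B(0,s)\subseteq B(x,r)$ and $B(x,1)\subseteq B(0,2)$.

In case (ii) the certifier must answer "unknown". It remains to choose $s$ so that a certifier with the stated reach must certify in case (i). It then decides the NP-complete independent set problem.

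In the first column, case (i) has parameter $\mu=cs^{k/2}$. Thus $r=C\mu^{2/k}=C\rho^*(\mu)$ with $C=2c^{-2/k}$, and any sufficiently small constant $s$ works.

In the second column, case (i) has parameter $\mu=cs^k/N\le s$, so $r\le(2N/c)\rho^*(\mu)$. Take $s=2^{-L}$ with a sufficiently large integer $L=O((2N/c)^{1/\varepsilon})$. The instance has polynomial size, and $2N/c\le(\log\frac1\mu)^\varepsilon$. For the last assertion take instead $s$ of order $(c/(2N))^{1/\varepsilon}$, with a sufficiently small constant. Then $2N/c\le\mu^{-\varepsilon}$, and $1/\mu$ is polynomial in $d$. ∎

**Outlook.** Theorem 2.1 settles the worst-case dependence of Euclidean certificates on the margin for these two model classes. The hard instances are constructed rather than trained, and the semidefinite programs in Algorithm 1 are large, so we make no claim about performance on benchmarks. Two questions remain open: whether the factor $R^{1/4}$ in Theorem 3.1 is optimal for small $R$, and what the exponents are for other $p$-norms.

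## References

[1] A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. arXiv:2008.06148, 2020.

[2] A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. In *COLT*, 2016.

[3] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7, 1938.

[4] T. Entesari and M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.

[5] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 75, 1978.

[6] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] M. Hein and M. Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In *NIPS*, 2017.

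[9] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan. New SDP roundings and certifiable approximation for cubic optimization. arXiv:2310.00393, 2023.

[10] G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In *CAV*, 2017.

[11] S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38, 2008.

[12] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

[13] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 1987.

[14] Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[15] A. Patane, A. Blaas, L. Laurenti, L. Cardelli, S. Roberts, and M. Kwiatkowska. Adversarial robustness guarantees for Gaussian processes. arXiv:2104.03180, 2021.

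[16] S. Singla and S. Feizi. Second-order provable defenses against adversarial attacks. In *ICML*, 2020.

[17] M. T. Smith, K. Grosse, M. Backes, and M. A. Alvarez. Adversarial vulnerability bounds for Gaussian process classification. arXiv:1909.08864, 2019.

[18] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. In *ICLR*, 2014.

[19] T.-W. Weng, H. Zhang, H. Chen, Z. Song, C.-J. Hsieh, D. Boning, I. S. Dhillon, and L. Daniel. Towards fast computation of certified robustness for ReLU networks. In *ICML*, 2018.

[20] R. K. Yadav, T. Ghosh, S. Ahir, P. Pandit, and A. Bhagoji. Adversarial robustness of kernel machines: A comprehensive analysis. arXiv:2611.07474, 2026.

[21] W. Zhu and C. Cartis. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418, 2026.
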